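# Checksums and the Communication Cost of Decentralized Failure Diagnosis of Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Qiu, Xing and Fan studied when a failure of a *stochastic discrete event system* (SDES) can be detected by local sites that never communicate. We ask how much the sites must communicate when this is not enough, optimizing over all protocols. We assume that the failure-free part of the plant is strongly connected. The sites have unlimited local memory, a shared random seed and an instantaneous broadcast channel. Let $c(D,\varepsilon)$ be the least number of symbols per $D$ observations that suffices to detect every failure within $D$ observations, with miss and false-alarm probabilities at most $\varepsilon$. There are four results. (1) We introduce *checksum codiagnosability* and show that, for any number of sites, it makes $c(D,\varepsilon)$ bounded as $D$ grows. (2) For two or three sites this condition is also necessary. If it fails and $\varepsilon$ is small, the cost is at least linear in $D$ for two sites, and at least a plant-dependent positive power of $D$ for three. (3) The condition is undecidable already for two sites. (4) For four sites it is no longer necessary.

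## I. Introduction

Failure diagnosis of a *discrete event system* (DES) asks whether an unobservable failure can be inferred from the events that are observed [2]. Thorsley and Teneketzis [3] posed the question for stochastic systems, where a small probability of error is tolerated. Algorithms for a single observer are given in [4, 5].

When the sensors are spread over several sites, the answer depends on what the sites tell each other. Liu, Qiu, Xing and Fan [1] treated SDESs whose sites do not communicate, following the logical theory of [6]. For logical DESs, richer architectures use a coordinator [7], inference about other sites [8], or messages that carry a cost [9]. Diagnosability is undecidable when complete observations are exchanged with unbounded delay [10], and also when binary decisions are fused by exclusive-or [11].

Each of these works fixes the form of the messages or the fusion rule in advance. Behind them lies a design question: among all ways of communicating, what is the least that diagnosis costs? In particular, can a longer delay buy a lower communication rate?

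We answer this for two and three sites. The plant is any live finite stochastic automaton without unobservable cycles whose failure-free part is strongly connected. The sites need not have a common clock, and their alphabets may overlap. A failure may change the dynamics permanently or leave only a brief trace. Protocols may be interactive, use a shared seed, and encode information in the timing of their messages.

A *checksum* assigns an element of an abelian group to each local observation, so that the elements sum to zero in normal operation. Our criterion says that every failure must either change the law of future observations detectably or violate a checksum. For small error, the cost per $D$ observations is as follows.

| Sites | Criterion holds | Criterion fails |
|---|---|---|
| 2 | $O(1)$ | $\Omega(D)$ |
| 3 | $O(1)$ | at least $D^{\gamma}$ for some $\gamma>0$ |
| 4 | $O(1)$ | can still be $O(1)$ |

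Thus, with at most three sites, one architecture diagnoses every plant that any protocol of subpolynomial cost can diagnose. To our knowledge, this is the first protocol-independent characterization of bounded communication cost in the diagnosis of SDESs.

Several tools come from communication complexity, where the inputs have independent coordinates. Testing a distributed sum with few bits is standard [12]. Our two-site bound uses the direct-sum and cut-and-paste method of [13]; the distributions with zero information cost are characterized in [14]. Checksums of finite relations are the *abelian embeddings* of Bhangale, Khot and Minzer. The inverse theorems described in [15] assume a pairwise connectivity that plants need not have.

Our three-site bound uses repeated Cauchy–Schwarz inequalities [16] and Sherstov's scheme of an XOR lemma for blocks followed by polynomial approximation [17]. Braverman and Minzer [18] also obtain Cauchy–Schwarz proofs from algebraic contradictions, in their work on parallel repetition of XOR games. A boundary between three and four parties is known for perfect quantum strategies in such games [19, 20].

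Section II fixes the model. Section III defines the criterion and constructs the protocol. Section IV proves the lower bounds, the undecidability and the four-site exception. Section V lists what remains open.

## II. Notations and preliminaries

### *A. Stochastic Automata*

*Definition 1 [1, 3]:* A *stochastic automaton* is a tuple $G=(Q,\Sigma,\eta,q_0)$ with finite state and event sets. At state $q$, event $\sigma$ occurs with probability $\eta(q,\sigma)$ and leads to a unique state $\delta(q,\sigma)$. The language $L(G)$ consists of the strings of positive probability from $q_0$.

Site $i\in\{1,\dots,m\}$ observes $\Sigma_{o,i}\subseteq\Sigma$ through the projection $P_i$ that erases all other events. Put $\Sigma_o=\bigcup_i\Sigma_{o,i}$, with projection $P$, and
$$\Pi(s)=(P_1(s),\dots,P_m(s)).$$
Some unobservable events are *failures*. A string of $L(G)$ is *faulty* if it contains a failure and *normal* otherwise. Let $Q_N$ be the set of states reached by normal strings. We assume throughout:

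(*A1*) The probabilities at each state sum to one.

(*A2*) There is no cycle of unobservable events.

(*A3*) From every $y\in Q_N$, some nonempty failure-free string leads to $q_0$.

The first two assumptions are those of [1]. The third says that normal operation is recurrent.

The *nominal plant* is obtained on $Q_N$ by deleting failure transitions and renormalizing at each state. Let $\mu_q$ be the law on $\Sigma_o^\omega$ of the observations of $G$ started at $q$. Let $\nu_y$ be the corresponding law for the nominal plant started at $y\in Q_N$. We write $\mu_q\perp\nu_y$ for mutual singularity.

### *B. Diagnosis Protocols*

The sites share a random seed, independent of the plant, and a channel with symbols $0$, $1$ and *alarm*. The *view* of a site is the ordered list of its own observed events and all broadcast symbols, with their senders.

A *protocol* tells each site, as a function of the seed and its view, either to be silent or to broadcast a given symbol. It is defined for all views, and sites are silent on the empty view. After each observable event there is a finite conversation: while some site is not silent, the one of least index broadcasts. Local memory and computation are unrestricted.

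*Definition 2:* A *$(D,\varepsilon,c)$-protocol* has the following properties.

1. For every $s\in L(G)$ ending in a failure, conditional on $s$, an alarm is raised during the next $D$ observable events with probability at least $1-\varepsilon$.
2. In the nominal plant, during any fixed interval of $D$ observable events, an alarm is raised with probability at most $\varepsilon$, and the expected number of symbols broadcast is at most $c$.

The *cost* $c(D,\varepsilon)$ is the infimum of such $c$, or $\infty$ if there is no such protocol.

*Remark 1:* As in [1], the delay is uniform over faulty strings. Unlike [1], we allow rare false alarms. A plant that is codiagnosable in the sense of [1] has cost $0$ for large $D$: a site raises an alarm once it is certain, and the alarm is repeated thereafter. Any finite cost is $O(D)$, since the sites can announce every event and let site 1 simulate a given protocol.

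## III. Checksum Codiagnosability and the Checksum Protocol for SDESs

### *A. Definition of Checksum Codiagnosability*

We call the coordinates of a tuple its *fields*.

*Definition 3:* A *checksum* for a set $N$ of $m$-tuples is a family of maps $\varphi_1,\dots,\varphi_m$ into an abelian group such that $\sum_i\varphi_i(t_i)=0$ for all $t\in N$. A tuple $x$ is *linked* to $N$ if $\sum_i\varphi_i(x_i)=0$ for every checksum for $N$.

Let $[x]=\sum_i(i,x_i)$ in the free abelian group on pairs (field, value). Then $x$ is linked to $N$ exactly when $[x]$ is an integer combination of the $[t]$, $t\in N$. Indeed, the quotient by these combinations itself gives a checksum. In particular, a linked tuple is linked to a finite subset of $N$.

For $i\ne j$, let $B_{ij}$ be the bipartite multigraph with an edge from $t_i$ to $t_j$ for each $t\in N$. Then
$$x\text{ linked to }N\ \Longrightarrow\ x_i,x_j\text{ are vertices of one component of }B_{ij}.\tag{1}$$
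Otherwise, let $\varphi_i$ be the indicator of the component of $x_i$, regarded as an isolated vertex if it does not occur in $N$. Let $\varphi_j$ be minus that indicator and let the other maps be zero. This checksum does not vanish at $x$.

For $y\in Q_N$, put $N_y=\{\Pi(w): w\text{ normal},\ \delta(q_0,w)=y\}$.

*Definition 4:* $G$ is *checksum codiagnosable* if, for every faulty $s$ and every $y\in Q_N$,
$$\mu_{\delta(q_0,s)}\perp\nu_y\qquad\text{or}\qquad \Pi(s)\text{ is not linked to }N_y.$$

*Example 1.* Given a finite set $N$ and a tuple $x$, let $G(N,x)$ work in rounds. In each round it chooses $t\in N$ uniformly and shows $t_i$ to site $i$ alone, for $i=1,\dots,m$ in order. A failure can occur once, at the start of any round. That round shows $x$, and later rounds are as before.

If $x$ is linked to $N$, this plant is not checksum codiagnosable: take $s$ to be a faulty first round and $y=q_0$. For example, $N=\{00,01,10\}$ and $x=11$ describe one violation of mutual exclusion, and $[11]=[10]-[00]+[01]$. By contrast, for $N=\{00,11\}$ and $x=01$, the sites can detect the failure by comparing parities at the end of any later round. $\Box$

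### *B. Construction of the Checksum Protocol*

*Lemma 1:* Let $N$ be a set of $m$-tuples of strings, and let site $i$ hold $x_i$. There is a test using the seed and $O(m\log(2m))$ bits that always passes if $x\in N$, and passes with probability at most $1/2$ if $x$ is not linked to $N$.

*Proof:* Let $A$ be the quotient group described after Definition 3. The seed chooses a Haar-random homomorphism $\chi:A\to\mathbb R/\mathbb Z$. Site $i$ announces $\chi(i,x_i)$, rounded to the nearest multiple of $1/(8m)$. The test passes if the sum is within $1/16$ of zero, which always holds for $x\in N$.

If $[x]\ne0$ in $A$, then $\chi([x])$ is uniform on a nontrivial closed subgroup of the circle. Passing requires it to lie within $1/8$ of zero, which has probability at most $1/2$. $\Box$

Put $\theta=\varepsilon/(|Q|+4m+2)$. Approximating by cylinder sets, choose $\ell$ and sets $Z_y\subseteq\Sigma_o^\ell$, for $y\in Q_N$, such that
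$$\nu_y(Z_y)\ge1-\theta,\qquad \mu_q(Z_y)\le\theta\ \text{ whenever }\mu_q\perp\nu_y.$$
Let $D\ge\max(4\ell,2m)$ and $h=\lfloor D/(2m)\rfloor$. The protocol repeats the following *inspection*.

*Step 1: Start.* A site starts an inspection once it has seen $h$ events since the previous inspection ended, or since the beginning.

*Step 2: Test the checksums.* For each $y\in Q_N$, apply $\lceil\log_2(1/\theta)\rceil$ independent tests of Lemma 1 for $N_y$ to the complete local observations. Call $y$ *accepted* if all of them pass.

*Step 3: Sample the future.* Each of the next $\ell$ observable events is announced by the site of least index that sees it. Site 1 then raises an alarm unless the resulting word lies in $Z_y$ for some accepted $y$.

*Proposition 1:* For any $m$, if $G$ is checksum codiagnosable, this is a $(D,\varepsilon,c)$-protocol with $c$ independent of $D$. The communication bound holds on every run.

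*Proof:* Inspections are separated by between $h$ and $mh$ observable events. Hence any $D$ consecutive observable events contain a complete inspection and meet at most $4m+2$ inspections. This bounds the communication.

An inspection starts at a stopping time that does not depend on the seed. In the nominal plant the true state $y$ is accepted, so each inspection raises an alarm with conditional probability at most $\theta$.

Suppose instead that the string generated so far is faulty. For each $y$, Definition 4 shows that either $y$ is accepted with probability at most $\theta$, or the sample lies in $Z_y$ with probability at most $\theta$. So the inspection misses with probability at most $|Q|\theta$. $\Box$

## IV. Necessary and Sufficient Condition for Bounded Communication

### *A. Reduction to a Finite Set of Tuples*

*Definition 5:* Let $N$ be finite and nonempty, $x\notin N$ and $X=N\cup\{x\}$. Let $\lambda$ be uniform on $N$. For $\xi\in X^n$, write $\xi^i$ for the sequence of $i$th fields. A *rectangle* is a set of the form $\{\xi\in X^n:\xi^i\in A_i\text{ for all }i\}$.

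The *gap* of $\Psi:X^n\to\{0,1\}$ is the increase in its expectation when a uniformly chosen entry of a sample from $\lambda^{\otimes n}$ is replaced by $x$. We call $\Psi$ an *$(n,C)$-test* if its gap is at least $0.9$ and it is constant on each part of a partition into at most $2^C$ rectangles.

*Proposition 2:* Suppose that $G$ is not checksum codiagnosable. There are $\varepsilon_0,K>0$, a finite set $N$, and a tuple $x$ linked to $N$ but to no proper subset of $N$, such that every $(D,\varepsilon,c)$-protocol with $\varepsilon\le\varepsilon_0$ satisfies the following.

1. If $x\in N$, then $c+1\ge D/K$.
2. If $x\notin N$, then for every $1\le n\le D$ there is an $(n,C)$-test with
$$C=K(c+1)\log\Big(2+\frac D{c+1}\Big).\tag{2}$$

*Proof:* Take $s$ and $y$ violating Definition 4, and put $q=\delta(q_0,s)$. Write $s=s_0t$, where $s_0$ ends in a failure. Choose a minimal family of normal strings $w_1,\dots,w_r$ reaching $y$ such that $\Pi(s)$ is linked to $\{\Pi(w_j)\}$. Constants below depend only on $G$ and these choices.

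*Step 1: Make the future after the failure look nominal.* Since $\mu_q$ and $\nu_y$ are not singular, there are a set $E$ and a constant $K_1$ such that $\nu_y(E)>0$ and $\nu_y(B\cap E)\le K_1\mu_q(B)$ for all measurable $B$.

The nominal run from $y$ visits $q_0$ infinitely often. By Lévy's zero–one law, there is a nonempty failure-free string $v$ from $y$ to $q_0$, conditional on which the observation lies in $E$ with probability at least $0.99$. Hence, for a constant $K_2$,
$$\nu_{q_0}\{z:P(v)z\in B\}\le0.01+K_2\mu_q(B).\tag{3}$$

Let $u$ be any normal string returning to $q_0$. Given $us$, the protocol misses the deadline of $us_0$ with probability at most $\varepsilon/\Pr(t)$. Apply (3) for each seed and average. For small $\varepsilon_0$ we obtain:

(∗) On the input $P(usv)z$ with $z\sim\nu_{q_0}$, the protocol has raised an alarm by the $D$th event of $z$ with probability at least $0.98$.

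Put $a_j=w_jv$, $N=\{\Pi(a_j)\}$ and $x=\Pi(sv)$. Appending $v$ is injective on each field, so linking and minimality are preserved.

*Step 2: Cut the nominal run into independent pieces.* Let $e$ be the nominal run stopped at its first visit to $q_0$ after at least $\max_j|a_j|$ events. Write $\Pr_N$ for nominal probabilities, and put
$$p=\tfrac12\min_j{\Pr}_N(a_j),\qquad g(e)=\frac pr\sum_j\frac{\mathbf 1[a_j\text{ is a prefix of }e]}{\Pr_N(a_j)}\le\frac12.$$

Split the law of the whole run using the weights $g$ and $1-g$. The first part has mass $p$ and is a uniform $a_j$ followed by an independent nominal run. By the strong Markov property, the second part is a string of finite mean length followed by an independent nominal run.

Iterating, the run is a concatenation of independent pieces returning to $q_0$. Each piece is, with probability $p$, a uniform $a_j$. We call those pieces *cells*.

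Stop after the $2D$th cell. The *frame* consists of the seed and the whole sequence of pieces, except for the contents of the first $n$ cells. Reserve for each of these cells enough positions to hold $P(sv)$ or any $P(a_j)$. Give one position to every other observable event. The total number $M$ of positions depends only on the frame and has mean $O(D)$. Fix an integer $K_3$ such that $\Pr(M>K_3D)\le0.01$.

Fill the first $n$ cells with a sequence $\xi$ over $\{a_1,\dots,a_r,sv\}$, and run the protocol on the resulting observation. Put $c_1=\lceil100K_3(c+1)\rceil$. Let $\Psi(\xi)=1$ if $M>K_3D$, if an alarm is raised, or if at least $c_1$ symbols are broadcast. Otherwise let $\Psi(\xi)=0$.

For nominal contents, $\mathbb E\Psi\le0.02+K_3\varepsilon\le0.03$ when $\varepsilon_0$ is small. Now put $sv$ in one given cell. At least $D$ cells follow it, and each contains an observable event by (*A2*). So (∗) gives $\mathbb E\Psi\ge0.98$. We may therefore fix a frame for which the gap is at least $0.9$. Necessarily $M\le K_3D$ for this frame.

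*Step 3: Account for timing.* Run the protocol until the end, or until $c_1$ symbols have been sent. Its *record* lists these symbols, their senders and the positions after which they were sent. It also lists the content of each of the first $n$ cells that contains such a position. The record determines $\Psi$.

If $x\in N$, then $r=1$ by minimality. Take $n=D$. Replacing $a_1$ by $sv$ in a cell without broadcasts changes no site's views. So the gap is at most $c_1/D$, which proves the first assertion.

If $x\notin N$, identify cell contents with their tuples in $X$. Given a proposed record, the successive views of site $i$ are determined by $\xi^i$. This is because the interleaving of different sites' events matters only in cells with broadcasts, and those cells are recorded.

The record actually occurs if and only if, for every $i$:

- $\xi^i$ agrees with the recorded cells;
- site $i$ sends the symbols attributed to it;
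- site $i$ is silent whenever a site of higher index speaks or a conversation, possibly empty, ends.

Thus each record defines a rectangle. There are at most $\binom{M+c_1}{c_1}(3m|X|)^{c_1}$ records, which gives (2). $\Box$

### *B. Two Sites*

*Proposition 3:* Let $m=2$, and let $x\notin N$ be linked to $N$ but to no proper subset. There is $\kappa>0$ such that every $(n,C)$-test has $C\ge\kappa n$.

*Proof:* By (1) and minimality, $N$ is a path $e_1,\dots,e_{2r-1}$ from $x_1$ to $x_2$ in $B_{12}$.

Let $\xi\sim\lambda^{\otimes n}$, and let $R$ be its rectangle. For each $k$, let $W_k$ consist of an independent uniform field and the value of $\xi_k$ in that field. The entries are independent given $W=(W_k)$, so
$$\sum_kI(\xi_k;R\mid W)\le H(R)\le C.\tag{4}$$

Fix $k$ and all $W_l$ with $l\ne k$. For $e\in X$, let $p_e$ be the law of $R$ when the $k$th entry is set to $e$. Every other entry now has only one random field, so the two sequences of fields are independent. Hence $p_{(a,b)}(R)$ is a function of $(a,R)$ times a function of $(b,R)$. It follows that
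$$p_x(R)\prod_{j\text{ even}}p_{e_j}(R)=\prod_{j\text{ odd}}p_{e_j}(R).\tag{5}$$

With probability $1/|N|$, the variable $W_k$ names the vertex shared by $e_j$ and $e_{j+1}$, and then $\xi_k$ is uniform on these two tuples. Put $\Delta=\sum_j\|p_{e_j}-p_{e_1}\|_1$. Pinsker's inequality and (4) give $\mathbb E\Delta=O(\sqrt{C/n})$, averaging over $k$ and the other $W_l$.

Outside a set of $p_{e_1}$-mass at most $4r\Delta$, all ratios $p_{e_j}/p_{e_1}$ are within $1/(4r)$ of one. There (5) gives $p_x\ge p_{e_1}/2$. Therefore
$$p_x(\Psi=0)\ge\frac12\Big(\frac1{|N|}\sum_jp_{e_j}(\Psi=0)-(4r+1)\Delta\Big).$$
Averaging gives $0.1\ge\frac12\big(0.9-(4r+1)\mathbb E\Delta\big)$. So $\mathbb E\Delta$, and hence $C/n$, is bounded below. $\Box$

### *C. Three Sites*

We first develop rules for tuples with any finite set of fields. A sequence of tuples is regarded as a tuple of sequences. All measures in this subsection are finitely supported and may be signed. We write $|\sigma|$ for the sum of the absolute masses and $\mathbf 1_x$ for a point mass.

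A *product function* has the form $F(t)=\prod_iF_i(t_i)$, with each $F_i$ taking values in $[-1,1]$. Let $\|\sigma\|$ be the least nonnegative number such that
$$|\sigma^{\otimes j}(F)|\le\|\sigma\|^j\quad\text{for all }j\ge1\text{ and all product functions }F.$$
A *copy* of $\sigma$ is its image under a map acting on each field separately. Permuting the entries of a sequence and inserting fixed entries are examples.

Expanding tensor powers gives two rules. First, if the $\sigma_r$ are copies of $\sigma$, then
$$\Big\|\sum_rw_r\sigma_r+\rho\Big\|\le\|\sigma\|\sum_r|w_r|+|\rho|.\tag{6}$$
To see this, fix the arguments belonging to the factors $\rho$ in each term. Second, if $|\sigma|,|\tau|\le A$, then
$$\|\sigma+\tau\|\le2\sqrt{A\max(\|\sigma\|,\|\tau\|)},\tag{7}$$
since each of the $2^j$ terms has at least $j/2$ factors of one kind.

*Definition 6:* For a probability measure $\lambda$ and a signed measure $\beta$, put
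$$S_b(\beta,\lambda)=\frac1b\sum_{k=1}^b\lambda^{\otimes(k-1)}\otimes\beta\otimes\lambda^{\otimes(b-k)}.$$
A measure $\beta$ of total mass zero is *hidden in $\lambda$* if $\|S_b(\beta,\lambda)\|=O(b^{-\alpha})$ for some $\alpha>0$.

For $b'\le b$, the measure $S_b$ is an average of copies of $S_{b'}$. So $\|S_b\|$ is nonincreasing in $b$. By (7), the measures hidden in $\lambda$ form a vector space.

*Lemma 2:*

1. Every $\beta$ of total mass zero supported within the support of $\lambda$ is hidden in $\lambda$.
2. If $\lambda'-\lambda$ is hidden in $\lambda$ and $\beta$ is hidden in $\lambda'$, then $\beta$ is hidden in $\lambda$.

*Proof:* (1) The density of $S_b$ with respect to $\lambda^{\otimes b}$ is an average of $b$ independent bounded variables of mean zero. Thus $|S_b|=O(b^{-1/2})$.

(2) Write $U(\rho)=S_B(\rho,\lambda)$, so that $S_{iB}(\beta,\lambda)=S_i(U(\beta),U(\lambda))$. Let $\tau=S_i(U(\beta),U(\lambda'))$. This is an average of copies of $S_i(\beta,\lambda')$, so $\|\tau\|\le\|S_i(\beta,\lambda')\|$.

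Replace the factors $U(\lambda')$ by $U(\lambda)$ one at a time. By (6),
$$\|\tau-S_{iB}(\beta,\lambda)\|\le i\,|\beta|\,\|U(\lambda'-\lambda)\|=O(iB^{-\alpha}).$$
Take $i=\lfloor B^{\alpha/2}\rfloor$, and apply (7) and monotonicity. $\Box$

For a finite nonempty $N$, choose $\lambda$ with support $N$ and define
$$\operatorname{cl}(N)=\{x:\mathbf 1_x-\lambda\text{ is hidden in }\lambda\}.$$
By Lemma 2, this set does not depend on $\lambda$ and contains $N$. The same lemma shows that, for finite nonempty $N'$,
$$N'\subseteq\operatorname{cl}(N)\ \Longrightarrow\ \operatorname{cl}(N')\subseteq\operatorname{cl}(N).\tag{8}$$

Now divide the fields into any two groups, and write tuples as $(a,u)$. The *double* of $N$ along the first group is
$$N^*=\{(u,u'):(a,u),(a,u')\in N\text{ for some }a\}.$$
It has two separate fields for each field of the second group.

*Lemma 3:*

1. If $(a,u'),(a',u'),(a',u)\in\operatorname{cl}(N)$, then $(a,u)\in\operatorname{cl}(N)$.
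2. If $(a,u')\in N$ and $(u,u')\in\operatorname{cl}(N^*)$, then $(a,u)\in\operatorname{cl}(N)$.

*Proof:* We first prove (2) under the stronger hypothesis that $(u,w)\in\operatorname{cl}(N^*)$ whenever $(a,w)\in N$.

Let $\bar\lambda$ be the marginal of $\lambda$ on the first group, and let $\lambda_{a'}$ be the conditional law of the second group given $a'$. Put $\zeta=\mathbf 1_u-\mathbf 1_{u'}$ and $\sigma=S_b(\mathbf 1_a\otimes\zeta,\lambda)$. For $\mathbf a=(a_1,\dots,a_b)$, let
$$\sigma_{\mathbf a}=\frac1{b\bar\lambda(a)}\sum_{k:\,a_k=a}\lambda_{a_1}\otimes\dots\otimes\zeta\otimes\dots\otimes\lambda_{a_b},$$
with $\zeta$ in position $k$. For $\mathbf a\sim\bar\lambda^{\otimes b}$ we have $\sigma=\mathbb E[\mathbf 1_{\mathbf a}\otimes\sigma_{\mathbf a}]$. Define $\sigma^*=\mathbb E[\sigma_{\mathbf a}\otimes\sigma_{\mathbf a}]$.

Write a product function as $F'F''$ according to the two groups. The Cauchy–Schwarz inequality gives
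$$|\sigma^{\otimes j}(F'F'')|^2\le(\sigma^*)^{\otimes j}(F''\otimes F''),$$
so $\|\sigma\|^2\le\|\sigma^*\|$.

Expand $\sigma^*$ as a sum over two positions $k,l$. The terms with $k=l$ have absolute mass at most $4/(b\bar\lambda(a))$ in total. A term with $k\ne l$ has coefficient $1/b^2$. It carries $\zeta\otimes\lambda_a$ at $k$, the measure $\lambda_a\otimes\zeta$ at $l$, and
$$\lambda^*=\sum_{a'}\bar\lambda(a')\lambda_{a'}\otimes\lambda_{a'}$$
everywhere else. Thus (6) gives
$$\|\sigma^*\|\le2\|S_{b-1}(\zeta\otimes\lambda_a,\lambda^*)\|+\frac4{b\bar\lambda(a)}.$$
The support of $\lambda^*$ is $N^*$. By the stronger hypothesis, $\zeta\otimes\lambda_a$ is hidden in $\lambda^*$. Hence $\mathbf 1_{(a,u)}-\mathbf 1_{(a,u')}$ is hidden in $\lambda$, as required.

For (1), we may assume $a\ne a'$. Apply the case just proved to the set consisting of the three given tuples. The only relevant $w$ is $u'$, and $(u,u')$ lies in the double of this set. Now use (8).

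For the general case of (2), let $(a,w)\in N$. The tuples $(u,u')$, $(u',u')$ and $(u',w)$ lie in $\operatorname{cl}(N^*)$, so (1) supplies the stronger hypothesis. $\Box$

The next lemma is where the number three matters. Doubling removes two fields and leaves a closed walk made of values of the third. We then show that only the homology class of this walk matters.

*Lemma 4:* If a triple $x$ is linked to a finite set $N$ of triples, then $x\in\operatorname{cl}(N)$.

*Proof:* Let $\Gamma$ be the bipartite multigraph whose vertices are the components of $B_{23}$ and of $B_{13}$. Each value $z$ of the third field is an edge, directed from its component in $B_{23}$ to its component in $B_{13}$. Walks may traverse edges in either direction. All closed walks below start at a component of $B_{23}$.

A *polygon* is a cyclic sequence of triples $t_1,\dots,t_L$, with $L$ even, in which $t_k$ and $t_{k+1}$ agree in field 1 for odd $k$ and in field 2 for even $k$. Its *trace* is the tuple $(z_1,\dots,z_L)$ of third fields.

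By (1), the trace of a polygon in $N\cup\{x\}$ is a closed walk in $\Gamma$. Its homology class is $\sum_k(-1)^{k+1}z_k$. Repeating $t_L$ an even number of times lengthens a polygon without changing the homotopy class of its trace.

Let $T_L$ be the set of traces of polygons of length $L$ in $N$, regarded as tuples with $L$ fields.

*Step 1: It suffices to find a polygon $x,t_2,\dots,t_L$, with $t_k\in N$ and $L\ge4$ a power of two, whose trace lies in $\operatorname{cl}(T_L)$.*

For $l=2,4,\dots,L/2$, consider open chains of length $l$ in $N$ obeying the same alternating rule. Let $N_l$ consist of the tuples listing all their third fields and the second fields at their two ends. Read the second copy of each double backwards. Then:

- $N_2$ is the double of $N$ along field 1;
- $N_{2l}$ is the double of $N_l$ along the second field at the last end;
- $T_L$ is the double of $N_{L/2}$ along the second fields at both ends.

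In each initial segment of our polygon of length $L,L/2,\dots,2$, the second half lies in $N$. Applying Lemma 3(2) to these segments in turn gives $x\in\operatorname{cl}(N)$.

*Step 2: If two closed walks of length $L\ge4$ are homotopic with the same base vertex, then both or neither lie in $\operatorname{cl}(T_L)$.*

We claim that a backtrack $(z,z)$ at positions $k,k+1$ may be replaced by any backtrack $(z',z')$ from the same vertex. Suppose that $k$ is even, so that $z$ and $z'$ lie in one component of $B_{13}$. By connectivity, it is enough to treat the case in which they are the third fields of triples $t,t'\in N$ with the same first field.

Consider the constant polygon $t$, and the polygon with $t'$ at positions $k,k+1$ and $t$ elsewhere. Their traces lie in $T_L$ and differ only at those positions. Lemma 3(1) proves the claim. For odd $k$, use field 2.

The replacements $(z,z,w)\to(w,w,w)\to(w,z',z')$ move a backtrack to the right. Thus every walk can be changed into its reduced form followed by repetitions of one fixed backtrack. Homotopic walks have the same reduced form, which proves Step 2.

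*Step 3: Pass from homotopy to homology.*

Let $z_0=x_3$, and let $v_0$ be its initial vertex. Let $H\subseteq\pi_1(\Gamma,v_0)$ consist of the classes whose representatives of length $L$ lie in $\operatorname{cl}(T_L)$ for all large even $L$. The constant tuple $(z_0,\dots,z_0)$ shows that $1\in H$.

Suppose that two tuples in $\operatorname{cl}(T_L)$ differ from this constant tuple on disjoint sets of positions. By Lemma 3(1), the tuple containing both sets of changes also lies in $\operatorname{cl}(T_L)$. Placing two loops in consecutive intervals shows that $H$ is closed under products.

Next, place loops representing arbitrary $g,h,g^{-1},h^{-1}$ in four consecutive intervals. Keeping only the first and third gives a representative of $1$, and so does keeping only the second and fourth. Combining the two shows that $ghg^{-1}h^{-1}\in H$. Hence $H$ contains the commutator subgroup.

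Let $\omega$ be the trace of a polygon in $N$, in the component of $v_0$. Let $\gamma$ be a walk from $v_0$ to the base vertex of $\omega$; it has even length. By lengthening and Step 2, the walk $\omega\gamma^{-1}(z_0z_0)^j\gamma$ lies in the corresponding $\operatorname{cl}(T_L)$ for all large $j$. Even rotations preserve $T_L$, so $\gamma\omega\gamma^{-1}\in H$.

Reversing a polygon negates its homology class. Therefore $H$ contains every element whose homology class is an integer combination of classes of polygons in $N$. Polygons in other components of $\Gamma$ can be discarded from such a combination.

*Step 4: Use the linking relation.*

By (1), a path in $B_{12}$ gives a polygon $x,t_2,\dots,t_l$ with $t_k\in N$. Write $[x]=\sum_{t\in N}n_t[t]$. The formal sum
$$\sum_{t\in N}n_t\,t+\sum_{k=2}^l(-1)^{k+1}t_k$$
has zero image in fields 1 and 2. It is therefore an integer cycle of $B_{12}$, and so a sum of alternating sums of polygons in $N$.

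Its image in field 3 is the homology class of the trace of $x,t_2,\dots,t_l$. By Step 3, this trace represents an element of $H$. Lengthen the polygon to a large power of two and apply Step 1. $\Box$

*Proposition 4:* Let $m=3$, and let $x\notin N$ be linked to $N$. There is $\gamma>0$ such that, for every large $D$, there is $n\le D$ for which every $(n,C)$-test has $C\ge D^\gamma$.

*Proof:* Put $b=\lfloor\sqrt D\rfloor$ and $\sigma=S_b(\mathbf 1_x-\lambda,\lambda)$. By Lemma 4, $\|\sigma\|=O(b^{-\alpha})$ for some $\alpha\in(0,1]$. Let $j=\lfloor b^{\alpha/2}\rfloor$ and $n=jb\le D$. Then $j\|\sigma\|\le1/2$ for large $D$.

Given an $(n,C)$-test $\Psi$, consider the polynomial
$$f(t)=(\lambda^{\otimes b}+t\sigma)^{\otimes j}(\Psi).$$
For $t\in[0,1]$ the measure is a probability measure, so $0\le f(t)\le1$. Since $\Psi$ is a sum of at most $2^C$ product functions, the coefficient of $t^i$ has absolute value at most
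$$\binom ji2^C\|\sigma\|^i\le2^{C-i}.$$
The coefficient of $t$ is $j$ times the gap.

Truncating at degree $d=\lceil C\rceil+1$ therefore gives a polynomial bounded by $2$ on $[0,1]$ whose derivative at zero is at least $0.9j$. By Markov's inequality, a polynomial of degree $d$ bounded by $A$ on $[0,1]$ has derivative at most $2Ad^2$ there. So $0.9j\le4(C+2)^2$. $\Box$

### *D. The Necessary and Sufficient Condition*

*Theorem 1:* Let $G$ satisfy (*A1*)–(*A3*), and let $m\in\{2,3\}$. Then $G$ is checksum codiagnosable if and only if, for every $\varepsilon>0$, the cost $c(D,\varepsilon)$ is bounded as $D\to\infty$.

If $G$ is not checksum codiagnosable, there are $\varepsilon_0,\gamma>0$, depending on $G$, such that for all $\varepsilon\le\varepsilon_0$ and all large $D$,
$$c(D,\varepsilon)\ge\gamma D\quad(m=2),\qquad c(D,\varepsilon)\ge D^\gamma\quad(m=3).$$

*Proof: Sufficiency:* This is Proposition 1.

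*Necessity:* Suppose that the condition fails, and apply Proposition 2. Its first case already gives a linear bound, so consider the second.

For $m=2$, take $n=D$ and put $u=(c+1)/D$. Proposition 3 gives $Ku\log(2+1/u)\ge\kappa$, so $u$ is bounded away from zero. For $m=3$, combine (2) with Proposition 4 and decrease the exponent to absorb the logarithm. $\Box$

*Remark 2:* For two sites, a longer delay either reduces the communication rate to $O(1/D)$, or leaves it above a fixed positive constant for all small $\varepsilon$.

*Remark 3:* Consider any architecture that fuses local decisions from a finite alphabet by a memoryless rule. Suppose that it flags no normal string and flags every sufficiently long continuation of a failure. Polling its decisions as in Step 1 of Section III-B has bounded cost. Under the hypotheses of Theorem 1, every plant diagnosed by such an architecture is therefore also diagnosed by the checksum protocol.

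### *E. Checking the Condition Is Undecidable*

The following construction adapts Mihailova's subgroup of a product of free groups [21]. Yin [11] uses a related encoding of rewriting systems.

*Theorem 2:* Checksum codiagnosability is undecidable for two sites. This holds even for plants with rational probabilities, satisfying (*A1*)–(*A3*), in which a central observer detects every failure with certainty within two observations. For such plants, no algorithm decides whether the cost at small error is $O(1)$ or $\Theta(D)$.

*Proof:* By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem. Present it as a monoid with a finite alphabet $A$ and finitely many relations $r=1$, where the words $r$ are nonempty. Site 1 observes $A$, and site 2 observes a primed copy $A'$.

Given $w\in A^*$, build a plant with base states $q_0$ and $q_1$. At each there is a cycle emitting $aa'$ for each $a\in A$, and a cycle emitting each relator $r$. Each cycle begins with its own unobservable event, and the cycles at a base state are equally likely.

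Fix $b\in A$. At $q_0$, a failure occurs with probability $1/2$ and starts a path to $q_1$ emitting $b'b'bbw$. Then $\mu_{q_1}=\nu_{q_0}$. The factor $b'b'$ never occurs normally, so a central observer detects the failure within two observations.

*Case 1: $w=1$ in the group.* The set $N_{q_0}$ contains $(uv,u'v')$ and $(urv,u'v')$ for all words $u,v$ and all relators $r$. Hence every checksum satisfies $\varphi_1(urv)=\varphi_1(uv)$. It follows that
$$\varphi_1(bbw)+\varphi_2(b'b')=\varphi_1(bb)+\varphi_2(b'b')=0.$$
So Definition 4 fails.

*Case 2: $w\ne1$.* Let $s$ be faulty, and suppose that $\mu_{\delta(q_0,s)}$ and $\nu_y$ are not singular. Both laws produce infinitely many primed events. So some word $z$, ending in a primed event and containing at least three of them, has positive probability under both.

The last event of $z$ completes a cycle in both plants. For a normal $u$ reaching $y$, the words $P_1(u)P_1(z)$ and $P_2(u)P_2(z)$ therefore represent the same group element once primes are dropped. For $s$, the corresponding words represent $g\,bbw\,h$ and $g\,bb\,h$ for some $g,h$, and these are different.

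Work in the free abelian group on the group elements. Let $\varphi_1(u_1)$ be the generator named by $u_1P_1(z)$, and let $\varphi_2(u_2)$ be minus the generator named by $u_2P_2(z)$. This is a checksum for $N_y$ that does not vanish at $\Pi(s)$. So Definition 4 holds.

The last assertion follows from Theorem 1 and Remark 1. $\Box$

### *F. Examples with Three and Four Sites*

*Example 2.* Let $N=\{(g_1,g_2,g_3):g_1g_2g_3=1\}$ in a finite group, and let $x=(g,1,1)$ with $g\ne1$.

If $g$ lies outside the commutator subgroup, the sites of $G(N,x)$ can add up their observations in the abelianization, at bounded cost. Conversely, normalize any checksum so that $\varphi_i(1)=0$. Then $\varphi_1=\varphi_2$, and this map is a homomorphism. So if $g$ lies in the commutator subgroup, $x$ is linked to $N$, and the cost is at least $D^\gamma$.

Merging any two sites reduces the task to an equality test. This lower bound therefore cannot be obtained by splitting the sites into two parties. $\Box$

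*Theorem 3:* There is a four-site plant satisfying (*A1*)–(*A3*) that is not checksum codiagnosable, but has a deterministic, error-free protocol of bounded cost.

*Proof:* For bits $a,b,c$, let
$$t(a,b,c)=\big((b,c),\ (a\oplus b,c),\ (a,b\oplus c),\ (a,b)\big).$$
Let $x=t(1,1,1)$, and let $N$ consist of the other seven tuples. In each field, the two triples $(a,b,c)$ giving any one value have opposite signs $(-1)^{a+c}$. Thus $\sum(-1)^{a+c}[t(a,b,c)]=0$. So $x$ is linked to $N$, and $G(N,x)$ is not checksum codiagnosable.

Now let $a,b,c$ denote the bit sequences of all completed rounds. The faulty round has occurred exactly when $\sum_ka_kb_kc_k$ is odd. We compute this parity with $O(1)$ bits.

Call an expression *local* if it is a sum modulo 2 of four functions, one known to each site. Modulo 2,
$$(a_ib_j+a_jb_i)c_k=(a_i+b_i)(a_j+b_j)c_k+b_ib_jc_k+a_ia_j(b_k+c_k)+a_ia_jb_k$$
is local. Exchanging $a$ and $c$ shows that $a_i(b_jc_k+b_kc_j)$ is local too. So permuting the indices of $a_ib_jc_k$ changes it by a local expression.

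Three distinct indices have six orderings, and indices with exactly two distinct values have three. Hence
$$\Big(\sum_ia_i\Big)\Big(\sum_jb_j\Big)\Big(\sum_kc_k\Big)\equiv\sum_ka_kb_kc_k+\sum_{i<j}(a_ib_ic_j+a_ib_jc_j)+\text{local}\pmod2.$$
The left side costs three bits, and the local term costs four.

For the remaining sum, put $F(u,v)=\sum_{i<j}u_iv_j$ over the integers. Then
$$F(b,c)-F(a\oplus b,c)+F(a,b\oplus c)-F(a,b)=2\sum_{i<j}(a_ib_ic_j-a_ib_jc_j).$$
So it suffices for each site to announce its value of $F$ modulo 4. For $D\ge8$, site 4 starts this computation every $\lfloor D/8\rfloor$ rounds and raises an alarm if the parity is odd. $\Box$

## V. Concluding Remarks

For SDESs with recurrent normal operation and two or three sites, we have characterized when diagnosis needs only a bounded amount of communication per delay period. Checksums combined with short samples achieve this whenever any protocol does. Otherwise the cost at small error is at least linear for two sites and at least polynomial for three. No algorithm decides which case holds.

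Three questions remain open here.

1. We have no exact criterion for four or more sites. Theorem 3 shows that abelian checksums will not suffice.
2. We do not know whether the three-site bound can be made linear. Consider a round plant whose sites see $(b,c)$, $(a,c)$ and $(a,b)$, with failure $a=b=c=1$. A linear bound for it would imply one for randomized three-party number-on-the-forehead disjointness, where the best bound known to us is $\Omega(\sqrt n)$ [17].
3. Our protocol uses a shared seed and unbounded local memory, and it permits rare false alarms. The lower bounds still hold without these allowances, but the exact criterion may change.
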